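# How Skinny Can a Soft Tree Ensemble Be Made?

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft tree ensembles can often be replaced by models that use a small fraction of their features. We determine how many features must be kept, in the worst case, to approximate an ensemble of depth $d$ with bounded leaves and splits of bounded $\ell_1$ norm. The answer $K$ is uniform in the input dimension and the number of trees, and it is exponentially smaller than the order $2^d$ needed for a hard tree. For arbitrary bounded features, $\log K=Cd+\sqrt{Vd}\,\Phi^{-1}(1-\varepsilon)+O(\log d)$. Here $\varepsilon$ is the error, and $C$ and $V$ are the Shannon capacity and dispersion of one split. For independent uniform bits, $\log_2K\sim Dd/\log d$ with an explicit constant $D$. For autoregressive Gaussian features, $\log K=\Theta(\sqrt{d\log d})$. For features uniform on a solid cube, $\log K=\Theta(\sqrt d)$.

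## 1 INTRODUCTION

Features can be expensive to measure, so it is useful to know how many of them a model needs. Ibrahim, Behdin and Mazumder (2024) introduced Skinny Trees, which are soft tree ensembles trained to share a small set of features. They report feature compression of up to about $620\times$ relative to dense soft trees. They also argue that $\ell_1$ regularization of individual splits is poorly suited to selecting features for a whole ensemble.

These findings suggest a question about the model class. *If a soft tree ensemble is controlled only split by split, how many features does a skinny replacement need?*

For hard trees, control of individual splits does not help. A tree of depth $d$ can read $d-1$ signs and use them as an address that selects one of $2^{d-1}$ further features. Each split involves one feature, yet a good approximation must keep a constant fraction of all the features. A soft tree has just as many nodes, but its routing is unreliable. We show that this unreliability limits the number of features it can use, and that the limit depends strongly on the feature distribution.

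**Contributions.** We prove matching upper and lower bounds on the feature budget $K$ in four settings.

| Features | $\log K$ | Result |
|---|---|---|
| Any distribution on $[-1,1]^p$ | $Cd+\sqrt{Vd}\,\Phi^{-1}(1-\varepsilon)+O(\log d)$ | Theorem 1 |
| Uniform on $\{-1,1\}^p$ | $(D\log 2+o(1))\,d/\log d$ | Theorem 2 |
| Gaussian, $\Sigma_{ik}=\sigma^{\lvert i-k\rvert}$ | $\Theta(\sqrt{d\log d})$ | Theorem 3 |
| Uniform on $[-1,1]^p$ | $\Theta(\sqrt d)$ | Theorem 3 |

- The upper bounds allow any number of trees and fully dense hyperplanes. The lower bounds use one tree with at most four nonzero weights per split.
- For independent bits, the optimal exponent is attained by ranking features by their expected weight along the routing path.
- The Gaussian case is the design used in the simulations of Ibrahim et al. (2024).

## 2 RELATED WORK

**Trees.** Soft routing goes back to Jordan and Jacobs (1994), and Hazimeh et al. (2020) introduced smooth-step routing. Carreira-Perpiñán and Tavallali (2018) use $\ell_1$ penalties on the splits of hard trees. We know of no earlier characterization of the feature budget of soft trees.

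**Approximation and noisy computation.** Three lines of work are close to ours.

1. *Junta theorems.* Friedgut (1998) showed that a Boolean function of total influence $I$ is close to a function of $e^{O(I)}$ variables. Austin (2016) treated Lipschitz functions on the solid cube. Benjamini et al. (2016) obtained sharp bounds on grids by passing to binary digits. Our upper bound for the solid cube combines their reduction with a gradient estimate in the spirit of O'Donnell and Servedio (2007). The Gaussian bound and the lower bounds require further arguments specific to soft trees.

2. *Noisy queries.* A soft split on one binary feature is a noisy query in the sense of Feige et al. (1994); see also Girish et al. (2021). Gu, Li and Xu (2025, 2026) prove query lower bounds in terms of influence and sensitivity. The scale $d/\log d$ and the constant $D$ are familiar from this literature. Combining an influence bound of that order with Friedgut's theorem leaves a factor in the exponent that depends on $\varepsilon$. Theorem 2 finds the exact exponent and shows that it does not depend on $\varepsilon$. It also covers hyperplane splits, for which the posterior of the input is no longer a product measure.

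3. *Channel coding.* Theorem 1 applies Shannon's (1957) coding bound, the truncation and sampling idea of Han and Verdú (1993), and Maurey's sparsification (Pisier, 1981). See Polyanskiy et al. (2010) for channel dispersion. Khalesi and Deylam Salehi (2026) view expert routing as rate-limited communication in order to study generalization.

**Organization.** Sections 3 and 4 define the model and the feature budget. Section 5 states the results. The Supplement contains the proofs.

## 3 PRELIMINARIES

An ensemble consists of $m$ perfect binary trees of depth $d$. Internal node $v$ of tree $j$ has a weight vector $w_v^j\in\mathbb R^p$. It sends an input $x$ to the left with probability $S(w_v^j\cdot x)$, where $S$ is the activation function.

Let $P_v^j(x)$ be the product of the routing probabilities from the root to $v$. With leaf values $o_l^j\in\mathbb R$, the ensemble computes
$$f(x)=\sum_{j=1}^m\sum_{\text{leaves }l}o_l^jP_l^j(x).$$
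Logarithms are natural unless a base is shown, and $\Phi$ is the standard normal distribution function.

## 4 PROBLEM FORMULATION

Fix $\varepsilon\in(0,1)$. For a feature distribution $\nu$, define
$$K(f,\nu)=\min\left\{|Q|:\ Q\subseteq[p],\ \ \|f-\mathbb E[f\mid x_Q]\|_{L^2(\nu)}\le\varepsilon\right\}.$$
This is the smallest number of features from which any predictor can reproduce $f$ within error $\varepsilon$.

We take the supremum over all $p$, all $m$, and all ensembles of depth $d$ satisfying (A2) below. We denote the result by:

- $K_d^{\rm any}$, when $\nu$ also ranges over all distributions on $[-1,1]^p$;
- $K_d^{\rm bin}$, when $\nu$ is uniform on $\{-1,1\}^p$;
- $K_d^{\rm unif}$, when $\nu$ is uniform on $[-1,1]^p$;
- $K_d^{\rm Gauss}$, when $\nu=\mathcal N(0,\Sigma)$ with $\Sigma_{ik}=\sigma^{|i-k|}$, for a fixed $\sigma\in(-1,1)$.

## 5 SHARP FEATURE BUDGETS

We use the following assumptions, with $S$ and $R>0$ fixed as $d\to\infty$.

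**(A1)** *(Activation.)* The function $S:\mathbb R\to[0,1]$ is continuously differentiable and nondecreasing. It satisfies $S(-t)=1-S(t)$, $S'(0)>0$, and $(S')^2\le\kappa^2S(1-S)$ for a constant $\kappa$.

**(A2)** *(Parameters.)* Every split has $\|w_v^j\|_1\le R$, and $\sum_j\max_l|o_l^j|\le1$.

**(A3)** *(No saturation.)* We have $q:=S(-R)>0$, and $\log S$ is concave and twice continuously differentiable on $[-R,R]$.

The sigmoid satisfies (A1) and (A3) for every $R$. The smooth-step of half-width $\theta$ equals $(1+u)^2(2-u)/4$ for $u=t/\theta\in[-1,1]$. It satisfies (A1) with $\kappa^2=3/\theta^2$, and it satisfies (A3) when $R<\theta$. If $q=0$, splits on binary features can be hard, and order $2^d$ features are needed.

### 5.1 Dependent features

Define
$$C=\log2+q\log q+(1-q)\log(1-q),\qquad V=q(1-q)\log^2\frac{1-q}{q}.$$
These are the capacity and dispersion of the binary symmetric channel with error probability $q$.

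**Theorem 1.** *Under (A1)–(A3),*
$$\log K_d^{\rm any}=Cd+\sqrt{Vd}\,\Phi^{-1}(1-\varepsilon)+O(\log d).$$

For the sigmoid with $R=1$, the budget grows like $2^{0.160\ldots d}$. In the extremal example, a block of dependent binary features encodes an address with an error-correcting code. The proof is in Supplement S2.

### 5.2 Independent binary features

Put $D=(1-2q)\log\frac{1-q}{q}$. Define the *usage score* of feature $k$ as
$$\sum_j\max_l|o_l^j|\sum_{\text{internal }v}\mathbb E[P_v^j(x)]\,|w_{v,k}^j|.$$

**Theorem 2.** *Suppose (A1)–(A3) hold and $x$ is uniform on $\{-1,1\}^p$.*

1. *Fix $\eta>0$. Let $Q$ contain the $\lfloor2^{(1+\eta)Dd/\log d}\rfloor$ features of largest usage score, or all features if there are fewer. Then $\|f-\mathbb E[f\mid x_Q]\|_2=O(d^{-1/2})$, uniformly over ensembles.*
2. *For every fixed $\varepsilon\in(0,1)$,*
$$\log_2K_d^{\rm bin}=(1+o(1))\,\frac{Dd}{\log d}.$$

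The transition is therefore abrupt. Above the critical exponent, the usage score gives vanishing error. Below it, some tree has error tending to one under every choice of features. For the sigmoid, $D=R\tanh(R/2)$. The proof, which is the main technical part of the paper, is in Supplement S3.

### 5.3 Continuous features

**Theorem 3.** *Under (A1) and (A2),*
$$\log K_d^{\rm unif}=\Theta(\sqrt d),\qquad \log K_d^{\rm Gauss}=\Theta(\sqrt{d\log d}).$$
*The constants depend only on $S$, $R$, $\varepsilon$ and $\sigma$.*

Assumption (A3) is not needed here. The theorem thus covers smooth-step splits that route most inputs deterministically, because the inputs near split boundaries already limit the budget. The proof is in Supplement S4.

### 5.4 The compressed model

In Theorems 2 and 3, the approximation can itself be a skinny ensemble of depth $d$, provided that splits may have intercepts. Under these distributions, $x$ is a linear function of $x_Q$ plus a vector independent of $x_Q$. Hence $\mathbb E[f\mid x_Q]$ is the expectation of a random soft tree on $x_Q$ with values in $[-1,1]$. An average of $m'$ independent copies has mean squared error at most $1/m'$.

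In Theorem 1, the approximation we construct is an average of soft trees with clipped outputs.

## 6 CONCLUSION

Bounding the $\ell_1$ norm of each soft split does impose a feature budget on the whole ensemble. Its logarithm has order $d$, $d/\log d$, $\sqrt{d\log d}$ or $\sqrt d$ in our four settings. In each setting the budget is superpolynomial in the depth, which supports using an ensemble-level penalty when very few features are wanted.

Our results concern worst-case approximation at large depth. They do not analyze training or predict compression rates for shallow ensembles. We have not determined the leading constants in Theorem 3.

# SUPPLEMENTARY MATERIAL

## S1 NOTATION AND COMMON LEMMAS

Throughout, $d$ is sufficiently large and $L=\log d$. The letter $c$ denotes positive constants that may change from line to line. They never depend on $d$, $p$, $m$ or the ensemble.

**Random paths.** Discard trees whose leaves are all zero; the zero ensemble is trivial. Choose tree $j$ with probability $\alpha_j\propto\max_l|o_l^j|$, and follow its random routing to a leaf $l$. Call the resulting path $\omega$. It meets weights $w_1,\dots,w_d$ and takes directions $b_1,\dots,b_d\in\{-1,1\}$. Its law is
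$$\mathbb P_x(\omega)=\alpha_j\prod_{t=1}^dS(b_tw_t\cdot x).$$
The weight $w_t$ is determined by $j,b_1,\dots,b_{t-1}$. With $o(\omega)=o_l^j/\alpha_j$, we have $|o|\le1$ and $f(x)=\mathbb E_xo$. Define
$$u_i(\omega)=\sum_t|w_{t,i}|,\qquad\text{so that}\qquad\sum_iu_i\le Rd.$$
Expectations without a subscript also average over the input.

**Trees as procedures.** A *read* chooses $w$ with $\|w\|_1\le R$ and receives a fresh random sign of mean $2S(w\cdot x)-1$. Consider an adaptive procedure that makes at most $d$ reads and outputs a value in $[-1,1]$. Its expected output is a single soft tree satisfying (A2), after padding with $w=0$.

**Lemma 1.** *Under (A1) and (A2), the following hold.*

1. *If $x,x'$ differ only in coordinate $i$ and $|h(\omega)|\le1$, then $|\mathbb E_xh-\mathbb E_{x'}h|\le\kappa|x_i-x_i'|\,\mathbb E_xu_i$.*
2. *If $\tilde f$ has the same leaves as $f$ and has weights $\tilde w$, then $|f(x)-\tilde f(x)|\le\kappa\,\mathbb E_x\sum_t|(w_t-\tilde w_t)\cdot x|$.*
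3. *For every $x$, $\|\nabla f(x)\|_1\le\kappa R\sqrt d$.*

*Proof.* For the first two claims, couple the two paths by using the same tree and the same uniform variable at each step. The probability that they separate is at most the expected sum, along the first path, of the absolute differences in routing probability. Now use $\|S'\|_\infty\le\kappa/2$ and the fact that the outputs differ by at most $2$.

For the third claim, fix $v\in[-1,1]^p$. A path of probability zero has zero derivative, since its probability is nonnegative and differentiable. Hence
$$\nabla f(x)\cdot v=\mathbb E_x\Big[o\sum_t\zeta_t\Big],\qquad \zeta_t=\frac{b_tS'(b_tw_t\cdot x)}{S(b_tw_t\cdot x)}\,w_t\cdot v.$$
By (A1), the $\zeta_t$ are martingale differences with variance at most $\kappa^2R^2$. Apply Cauchy–Schwarz. ∎

In the binary and uniform settings, put $z=x$. In the Gaussian setting, write
$$x_1=z_1,\qquad x_i=\sigma x_{i-1}+\sqrt{1-\sigma^2}\,z_i,\tag{S1}$$
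where the $z_i$ are independent standard normal variables. Fix $\delta\in(0,1/2)$ with $\sqrt{1-2\delta}-2\sqrt\delta>\varepsilon$.

**Lemma 2.** *In any of these three settings, let an address $T$ and an event $\mathcal G$ be determined by a block $z_A$. For each value $\tau$ of $T$, let $y_\tau$ be a distinct coordinate of $z$ outside that block. Suppose that*
$$\mathbb P(\mathcal G)\ge1-\delta,\qquad \max_\tau\mathbb P(\mathcal G,\,T=\tau)\le\pi.$$
*If a procedure outputs $\operatorname{sign}(y_T)$ with probability at least $1-\delta$, then its expected output $f$ has $K(f,\nu)>\delta/\pi$.*

*Proof.* Put $F=\operatorname{sign}(y_T)$, so that $\|f-F\|_2\le2\sqrt\delta$. For a feature set $Q$, define
$$e_\tau=\mathbb E\left[\mathbb E[\operatorname{sign}(y_\tau)\mid x_Q,z_A]^2\,\middle|\,z_A\right].$$
We claim that the $e_\tau$ are deterministic, lie in $[0,1]$, and sum to at most $|Q|$. When $z=x$, the number $e_\tau$ just indicates whether $y_\tau$ is retained.

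In the Gaussian case, given $z_A$, observing $x_Q$ amounts to observing $|Q|$ fixed linear forms in the other coordinates. Let $r_\tau^2$ be the variance of $y_\tau$ that they explain. These are diagonal entries of a projection of rank at most $|Q|$, so $\sum_\tau r_\tau^2\le|Q|$. Two conditionally independent copies of $y_\tau$ have correlation $r_\tau^2$. Therefore $e_\tau=\arcsin(r_\tau^2)/\arcsin(1)\le r_\tau^2$.

It follows that $\|\mathbb E[F\mid x_Q]\|_2^2\le\mathbb Ee_T\le\delta+\pi|Q|$. If $|Q|\le\delta/\pi$, every function of $x_Q$ is at distance at least $\sqrt{1-2\delta}-2\sqrt\delta>\varepsilon$ from $f$. ∎

## S2 PROOF OF THEOREM 1

**Overview and Preliminaries.** For the upper bound we sparsify the splits, truncate large leaf probabilities, and sample leaves. For the lower bound we let a tree decode an address.

Let $Z_n$ be a sum of $n$ independent variables, each equal to $\log(2q)$ with probability $q$ and to $\log(2(1-q))$ otherwise. Each summand has mean $C$ and variance $V>0$. The Berry–Esseen theorem gives, uniformly in $s$,
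$$\mathbb P(Z_n>Cn+s\sqrt{Vn})=1-\Phi(s)+O(n^{-1/2}).\tag{S2}$$

We also use Shannon's bound (Shannon, 1957; see also Polyanskiy et al., 2010). For every integer $M\ge1$ and every $\gamma>0$, the binary symmetric channel with error probability $q$ has a code of length $n$ with $M$ messages whose average success probability is at least
$$\mathbb P(Z_n>\log\gamma)-M/\gamma.\tag{S3}$$

**Lemma 3.** *For every tree with splits of $\ell_1$ norm at most $R$, every $x\in[-1,1]^p$, and every $M>0$,*
$$\sum_l(P_l(x)-M2^{-d})_+\le\mathbb P(Z_d>\log M).$$

*Proof.* Each routing probability lies in $[q,1-q]$, and the left side is convex in each of them separately. It is therefore maximized when each is $q$ or $1-q$. In that case $\log(2^dP_l)$, with $l$ drawn from $(P_l)$, has the law of $Z_d$. Finally, $(P_l-M2^{-d})_+\le P_l\mathbf 1[2^dP_l>M]$. ∎

*Proof of Theorem 1.* **Upper bound.** Replace each nonzero split vector $w$ by the average $\tilde w$ of $d^3$ independent copies of $\|w\|_1\operatorname{sign}(w_i)e_i$, where $i$ has law $|w_i|/\|w\|_1$. Then $\|\tilde w\|_1\le R$ and $\mathbb E((\tilde w-w)\cdot x)^2\le R^2/d^3$.

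By Lemma 1 and Cauchy–Schwarz, some realization $\tilde f$ satisfies $\|f-\tilde f\|_2\le\kappa R/\sqrt d$. Each of its leaf probabilities $\tilde P_l^j$ depends on at most $d^4$ features.

Now draw $j$ with probability $\alpha_j$, draw $l$ uniformly, and put
$$h(x)=\frac{o_l^j}{\alpha_j}\min\{2^d\tilde P_l^j(x),M\}.$$
For every $x$, Lemma 3 gives $|\mathbb E_{j,l}h(x)-\tilde f(x)|\le\mathbb P(Z_d>\log M)$. Also,
$$\mathbb E_{j,l}h(x)^2\le M\,\mathbb E_{j,l}[2^d\tilde P_l^j(x)]=M.$$
Hence some average of $\lceil Md\rceil$ such functions approximates $f$ in $L^2(\nu)$ within
$$\mathbb P(Z_d>\log M)+(\kappa R+1)/\sqrt d.$$
This average uses at most $d^4\lceil Md\rceil$ features. By (S2), the error is at most $\varepsilon$ when $\log M=Cd+\sqrt{Vd}\,\Phi^{-1}(1-\varepsilon)+c$ with $c$ large enough.

**Lower bound.** Choose an odd $r=O(\log d)$ such that the majority of $r$ reads of a bit, with weight $R$, is wrong with probability at most $1/d$. Put $n=d-r$. By (S2) and (S3) with $\gamma=Md$, there is a code of length $n$ with average success probability $s\ge\varepsilon+d^{-1/2}$ and
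$$\log M=Cd+\sqrt{Vd}\,\Phi^{-1}(1-\varepsilon)-O(\log d).$$

Let $J$ be a uniform message. The features are the $n$ signs of its codeword, together with independent uniform signs $y_1,\dots,y_M$. The tree reads each code bit once and decodes a message $\hat J$. It then outputs the majority of $r$ reads of $y_{\hat J}$. Thus
$$f=\beta\sum_k\mathbb P(\hat J=k\mid J)\,y_k,\qquad\beta\ge1-2/d.$$
Even a predictor that knows $J$ as well as $x_Q$ has squared error at least
$$\frac{\beta^2}{M}\sum_{k:\,y_k\text{ not retained}}\mathbb P(\hat J=k\mid J=k)^2\ \ge\ \beta^2\Big(s^2-\frac{|Q|}{M}\Big).$$
This exceeds $\varepsilon^2$ when $|Q|\le M/d$. ∎

## S3 PROOF OF THEOREM 2

**Overview and Preliminaries.** The upper bound has three steps.

1. Lemmas 4–6 control how the likelihood of a path changes when input bits are flipped.
2. Lemma 7 turns this into a sensitivity bound for every bounded nonnegative function of the path.
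3. Edge isoperimetry then shows that features of very low average usage are almost never used appreciably.

Let $x^i$ and $x^B$ denote $x$ with coordinate $i$, or the coordinates in $B$, flipped. Define
$$\Lambda_B=\frac{\mathbb P_{x^B}(\omega)}{\mathbb P_x(\omega)},\qquad\Lambda_i=\Lambda_{\{i\}},\qquad a_{ik}=\sum_t|w_{t,i}||w_{t,k}|.$$
The first two derivatives of $\log S$ are bounded on $[-R,R]$. Hence, for fixed $\omega$,
$$|\log\Lambda_i|\le cu_i,\qquad|\log\Lambda_i(x^k)-\log\Lambda_i(x)|\le ca_{ik}\quad(k\ne i),\qquad\sum_ka_{ik}\le Ru_i.\tag{S4}$$
Flipping the elements of $B$ one at a time gives
$$\log\Lambda_B\ge\sum_{i\in B}\log\Lambda_i-c\sum_{i\ne k\in B}a_{ik}.\tag{S5}$$

Put $\Gamma=d/L^{12}$ and $\Delta=d/L^2$. Call feature $i$ *light* if $u_i\le L^2$. This property depends only on $\omega$, and at most $R\Delta$ features fail it. Define
$$\bar\Lambda_i=\min\{\Lambda_i,\Gamma\}\,\mathbf 1[i\text{ is light}].$$
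Using (S4) for light features and $u_i>1$ for the others, we obtain
$$\sum_i(1-\Lambda_i)_+\le\sum_i(1-\bar\Lambda_i)_+\le cd.\tag{S6}$$

**Lemma 4.** *For every fixed $x$ and every fixed $I\subseteq[p]$,*
$$\mathbb P_x\Big(\sum_{i\in I}(\bar\Lambda_i-1)\ge\Delta\Big)\le e^{-L^4/2}.$$

*Proof.* Let $\lambda=L^6/d$ and
$$\Psi=(1+\lambda)^{-|I|}\sum_{B\subseteq I}\lambda^{|B|}\Lambda_B.$$
Each $\Lambda_B$ has mean one, so $\mathbb E_x\Psi=1$.

Insert (S5) and use $\Lambda_i\ge\bar\Lambda_i$. Then apply Jensen's inequality to the random subset of $I$ that contains each $i$ independently with probability $\lambda\bar\Lambda_i/(1+\lambda\bar\Lambda_i)$. This gives
$$\log\Psi\ge\sum_{i\in I}\log\frac{1+\lambda\bar\Lambda_i}{1+\lambda}-c\lambda^2\sum_{i,k\in I}\bar\Lambda_i\bar\Lambda_ka_{ik}.$$

Suppose $X:=\sum_{i\in I}(\bar\Lambda_i-1)\ge\Delta$, so that $d\le L^2X$. By (S6),
$$\sum_{i\in I}|\bar\Lambda_i-1|\le X+cd\le cL^2X.$$
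It follows that $\sum_{i\in I}(\bar\Lambda_i-1)^2\le c\Gamma L^2X$. By (S4),
$$\sum_{i,k\in I}\bar\Lambda_i\bar\Lambda_ka_{ik}\le R\Gamma\sum_{i\in I}u_i\bar\Lambda_i\le R\Gamma\Big(Rd+L^2\sum_{i\in I}|\bar\Lambda_i-1|\Big)\le c\Gamma L^4X.$$
Now use $\log(1+y)\ge y-y^2$ for $y\ge-1/2$, together with $\lambda\Gamma=L^{-6}$:
$$\log\Psi\ge\frac{\lambda X}{1+\lambda}-c\lambda^2\Gamma L^4X\ge\frac{\lambda X}{2}\ge\frac{L^4}{2}.$$
Markov's inequality completes the proof. ∎

Let $H=\#\{i:\Lambda_i<1/\Gamma\}$. The next proof uses the exchangeable-pair method of Chatterjee (2007).

**Lemma 5.** *With probability at least $1-e^{-L^6/c}$ over $(x,\omega)$,*
$$\sum_i(1-\bar\Lambda_i)\le H+(R+1)\Delta.$$

*Proof.* Define
$$\psi(a)=\min\{1,\Gamma a\}-\min\{a,\Gamma\},\qquad Y=\sum_{i\text{ light}}\psi(\Lambda_i).$$
Then $\sum_i(1-\bar\Lambda_i)\le Y+H+R\Delta$. It suffices to bound $\mathbb P(Y\ge\Delta)$.

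Condition on $\omega$, and let $\pi$ be the posterior law of $x$. We have
$$\pi(x^i)=\Lambda_i(x)\pi(x),\qquad\Lambda_i(x^i)=1/\Lambda_i(x),\qquad a\psi(1/a)=-\psi(a).$$
Substituting $x\mapsto x^i$ in the term involving the negative part of $\psi$ shows that, for every function $F$,
$$\mathbb E_\pi[\psi(\Lambda_i)F(x)]=\mathbb E_\pi[\psi(\Lambda_i)_+(F(x)-F(x^i))].\tag{S7}$$

The map $y\mapsto\psi(e^y)$ is $(\Gamma+1)$-Lipschitz. By (S4), we therefore have $|Y(x)-Y(x^i)|\le c\Gamma L^2$ for every light $i$. Also $\psi(a)_+\le(1-a)_+$, so (S6) gives $\sum_i\psi(\Lambda_i)_+\le cd$.

Take $F=e^{sY}$ with $s\ge0$, sum (S7) over light $i$, and use $1-e^{-y}\le y$. We obtain
$$\mathbb E_\pi[Ye^{sY}]\le sv\,\mathbb E_\pi e^{sY},\qquad v=cd\Gamma L^2.$$
Integrating in $s$ gives $\mathbb E_\pi e^{sY}\le e^{s^2v/2}$. Hence $\pi(Y\ge\Delta)\le e^{-\Delta^2/(2v)}=e^{-L^6/c}$. ∎

From now on, fix a small $\eta>0$. Constants may depend on it.

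**Lemma 6.** *Let $H_0=\lceil(1+\eta)Dd/L\rceil$. For every $x$, we have $\mathbb P_x(H\ge H_0)\le e^{-d/c}$.*

*Proof.* Write $-\log\Lambda_i=\sum_t\xi_{t,i}$, where
$$\xi_{t,i}=\log\frac{S(b_tw_t\cdot x)}{S(b_tw_t\cdot x^i)},\qquad|\xi_{t,i}|\le c|w_{t,i}|.$$
We first show that the conditional means of the $\xi_{t,i}$ are nonnegative and sum over $i$ to at most $D$.

Fix the past, and put $w=w_t$ and $y_0=w\cdot x$. Let $k(y)$ be the Kullback–Leibler divergence $\mathrm{KL}(\mathrm{Ber}(S(y_0))\,\|\,\mathrm{Ber}(S(y)))$. By (A3), $k$ is convex, and it attains its minimum $0$ at $y_0$. The conditional mean of $\xi_{t,i}$ is $k(y_0-2w_ix_i)$.

A convex function that vanishes at zero is superadditive on nonnegative arguments. Apply this separately to the positive and the negative terms $w_ix_i$:
$$\sum_ik(y_0-2w_ix_i)\le k(-\|w\|_1)+k(\|w\|_1)\le k(-R)+k(R).$$
The last expression is convex in $S(y_0)\in[q,1-q]$ and equals $D$ at both endpoints. This proves the claim.

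Say that feature $i$ becomes *active* at the first step $t$ with $\sum_{s\le t}|w_{s,i}|\ge1$. Number the features in order of activation, breaking ties by index. At most $Rd$ numbers are used, and the numbers assigned by step $t$ are known before $b_t$ is drawn.

For a fixed set $U\subseteq[\lfloor Rd\rfloor]$ of size $H_0$, let $X_U$ be the sum of $\xi_{t,i}$ over pairs $(t,i)$ such that $i$ is active at step $t$ and has its number in $U$. Each step contributes at most $cR$ in absolute value and has conditional mean at most $D$. Azuma's inequality gives
$$\mathbb P_x(X_U\ge(1+\eta/2)Dd)\le e^{-d/c}.$$

By (S4), every feature counted by $H$ becomes active. The steps before its activation contribute at most $c$ to $-\log\Lambda_i$. Therefore, if $H\ge H_0$, some $U$ satisfies
$$X_U\ge H_0(\log\Gamma-c)\ge(1+\eta/2)Dd.$$
There are at most $(eRd/H_0)^{H_0}=e^{o(d)}$ choices of $U$. A union bound completes the proof. ∎

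**Lemma 7.** *Let $n=(1+2\eta)Dd/L$. There is a function $\beta(x)\ge0$ with $\mathbb E\beta\le e^{-L^3}$ that has the following property. For every path function $h$ with values in $[0,1]$, the function $g(x)=\mathbb E_xh$ satisfies*
$$\sum_i(g(x)-g(x^i))_+\le n\,g(x)+cd\,\beta(x)\qquad\text{for all }x.$$

*Proof.* Define $\beta(x)=\max_I\mathbb P_x\big(\sum_{i\in I}(1-\Lambda_i)>n\big)$. For every $I$,
$$\sum_{i\in I}(1-\Lambda_i)\le\sum_i(1-\bar\Lambda_i)+\sum_{i\notin I}(\bar\Lambda_i-1).$$
Outside the exceptional events of Lemmas 4–6, the right side is at most $H_0+(R+2)\Delta\le n$. Lemma 4 is uniform in $(x,I)$, and the other two events do not involve $I$. Hence $\mathbb E\beta\le e^{-L^3}$.

For fixed $x$, take $I=\{i:g(x^i)<g(x)\}$. The sum in the statement then equals $\mathbb E_x[h\sum_{i\in I}(1-\Lambda_i)]$. Split this expectation according to whether the inner sum exceeds $n$, and use (S6). ∎

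*Proof of Theorem 2.* **Part 1)** Put $g_k(x)=\mathbb E_xu_k/(Rd)$. Then $g_k\ge0$ and $\sum_kg_k\le1$, and $\mathbb Eg_k$ is proportional to the usage score. Let $s_0=e^{-L^2}$ and
$$Q=\{k:\mathbb Eg_k>s_02^{-(1+\eta)n}\}.$$
This set consists of the features of highest score, and
$$\log_2|Q|\le(1+\eta)(1+2\eta)Dd/L+O(L^2).$$
Since $\eta$ is arbitrary and enlarging $Q$ cannot increase the error, it suffices to bound the error of this set.

Define $G(s)=\sum_{k\notin Q}\mathbb E(g_k-s)_+$, which is at most $1$ for $s\ge0$. The edge-isoperimetric inequality (Harper, 1964) states that, for every $A\subseteq\{-1,1\}^p$,
$$\sum_i\mathbb P(x\in A,\ x^i\notin A)\ge\mathbb P(A)\log_2\frac1{\mathbb P(A)}.$$
For $k\notin Q$ and $s'\ge s_0$, Markov's inequality gives $\mathbb P(g_k>s')\le2^{-(1+\eta)n}$. Fix $s\ge s_0$. Apply the isoperimetric inequality to $\{g_k>s'\}$, integrate over $s'\ge s$, and use Lemma 7:
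$$(1+\eta)n\,\mathbb E(g_k-s)_+\le\mathbb E\Big[\mathbf 1[g_k>s]\sum_i(g_k(x)-g_k(x^i))_+\Big]\le\mathbb E\big[\mathbf 1[g_k>s](ng_k+cd\beta)\big].$$

Choose $\gamma\in(0,1)$ with $(1+\eta)(1-\gamma)=1+\eta/2$. We have $g_k\mathbf 1[g_k>s]\le(g_k-\gamma s)_+/(1-\gamma)$. At each $x$, at most $1/s_0$ indices have $g_k>s$. Summing over $k\notin Q$ therefore gives
$$G(s)\le\frac{G(\gamma s)}{1+\eta/2}+e^{-L^3/2}\qquad(s\ge s_0).$$
Starting from $s=d^{-3}$, we can iterate this inequality $\lfloor L^2/c\rfloor$ times before falling below $s_0$. Thus $G(d^{-3})\le e^{-L^2/c}\le d^{-3}$.

Lemma 1 gives $|f(x)-f(x^k)|\le2\kappa Rd\,g_k(x)$. Also $g_k^2\le sg_k+(g_k-s)_+$. The Poincaré inequality on the discarded coordinates now yields
$$\|f-\mathbb E[f\mid x_Q]\|_2^2\le\frac14\sum_{k\notin Q}\mathbb E(f(x)-f(x^k))^2\le\kappa^2R^2d^2\big(d^{-3}+G(d^{-3})\big)\le\frac{2\kappa^2R^2}{d}.$$

**Part 2)** Part 1 gives the upper bound. For the lower bound, let the address consist of $k=\lfloor(1-\eta)Dd/L\rfloor$ bits. Read each bit with weight $R$ until the sum of its reads reaches $\pm a$, where $a=\lceil L/\log\frac{1-q}{q}\rceil$. By the gambler's ruin formula, each bit is wrong with probability at most $(q/(1-q))^a\le1/d$.

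Record $+1$ for a correct read and $-1$ for an incorrect one. These records are an initial segment of an i.i.d. sequence of mean $1-2q$. Until all tests finish, their sum is at most $ka=(1-\eta+o(1))(1-2q)d$. By the law of large numbers, all tests finish within $(1-\eta/2)d$ reads with probability $1-o(1)$. If they do not, output zero.

Spend the remaining reads on the data bit at the decoded address, and output their majority. The output is $y_T$ with probability $1-o(1)$. Lemma 2 gives $K_d^{\rm bin}>\delta2^k$. Finally, let $\eta\to0$. ∎

## S4 PROOF OF THEOREM 3

**Overview and Preliminaries.** For the upper bounds, we pass to binary digits and bound their total influence. For the lower bounds, we read an address with a sequential sign test.

We work in the independent variables $z$. By (S1), a split of $\ell_1$ norm at most $R$ in $x$ has $\ell_1$ norm at most $R/(1-|\sigma|)$ in $z$. Conversely, each $z_i$ is a linear combination of at most two features, with bounded coefficients.

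The following is Friedgut's (1998) argument for real-valued functions. We include it for completeness.

**Lemma 8.** *Let $F$ be a function of countably many independent fair bits, with $|F|\le1$. Let $D_bF=(F-F\circ\mathrm{flip}_b)/2$, and suppose $\sum_b\mathbb E|D_bF|\le I$, where $I\ge1$. Then $F$ is within $L^2$ distance $\varepsilon$ of a function of $e^{O(I/\varepsilon^2)}$ bits.*

*Proof.* Put $I_b=\mathbb E|D_bF|$ and $r=2I/\varepsilon^2$. Since $\sum_A|A|\hat F(A)^2=\sum_b\|D_bF\|_2^2\le I$, the Fourier weight above degree $r$ is at most $\varepsilon^2/2$.

Bonami's inequality states that the part of a function $h$ of degree at most $r$ has squared $L^2$ norm at most $3^r\|h\|_{4/3}^2$ (O'Donnell, 2014, Chapter 9). Apply it to $h=D_bF$. The Fourier weight on sets of size at most $r$ that contain $b$ is then at most $3^rI_b^{3/2}$.

Keep the bits with $I_b\ge(r3^r)^{-2}$. There are at most $Ir^29^r$ of them. The remaining bits account for low-degree weight at most $I/r=\varepsilon^2/2$. ∎

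**Lemma 9.** *Let $\mu\in[-1,1]$ be random. Suppose $\mathbb P(|\mu|\le s)\le Bs$ for $0\le s\le1/L$, where $B\ge1/d$. Given $\mu$, we may draw independent signs of mean $\mu$. There is a test for $\operatorname{sign}(\mu)$, depending only on $d$, whose error probability is at most $cB/\sqrt d$ and whose expected number of draws is at most $c(B\sqrt d+d^{1/4}L)$.*

*Proof.* Let $J=\lceil\log_2\sqrt d\rceil$ and $r_0=\lceil J/4\rceil$. At stage $r=r_0,\dots,J$, draw $n_r=4^{r+1}(J-r+1)$ fresh signs. If their mean exceeds $2^{-r}$ in absolute value, stop and report its sign. If no stage stops, answer arbitrarily.

The hypothesis on $\mu$ and the bound $n_r\ge d^{1/4}$ give
$$\mathbb Ee^{-n_r\mu^2/8}\le cB/\sqrt{n_r}+e^{-n_r/(8L^2)}\le cB2^{-r}.$$
Given $\mu$, Hoeffding's inequality bounds the probability of a wrong report at stage $r$ by
$$e^{-n_r(2^{-r}+|\mu|)^2/2}\le e^{-2(J-r)}e^{-n_r\mu^2/8}.$$
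It bounds the probability that stage $r$ does not stop by $\mathbf 1[|\mu|\le2^{1-r}]+e^{-n_r\mu^2/8}$, which has mean at most $cB2^{-r}$.

The total error is thus at most $cB\sum_r2^{-r}e^{-2(J-r)}\le cB2^{-J}$. The expected number of draws is at most
$$n_{r_0}+cB\sum_{r_0\le r<J}2^{-r}n_{r+1}\le c(d^{1/4}L+B2^J).\qquad∎$$

*Proof of Theorem 3.* **Upper bounds.** Regard $f$ as an ensemble in $z$. Let $F$ and $\rho$ be the distribution function and density of $z_i$, and put $\bar F=\min\{F,1-F\}$. Following Benjamini et al. (2016), we use the binary digits of the variables $F(z_i)$, which are independent fair bits.

Flipping digit $j$ moves $F(z_i)$ by $2^{-j}$. The probability that this moves $z_i$ across a given point $t$ is at most $2\min\{2^{-j},\bar F(t)\}$. Integrate $|\partial_if|$ along the move and sum over $j$. This gives
$$\sum_b\mathbb E|D_bf|\le\sum_i\mathbb E[|\partial_if|\,\chi(z_i)],\qquad\chi=\frac{\bar F\,(2+\log_2(1/\bar F))}{\rho}.\tag{S8}$$

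In the uniform case $\chi$ is bounded, so Lemma 1 bounds (S8) by $c\sqrt d$.

In the Gaussian case, the usual normal tail estimates give $\chi(t)\le c(1+|t|)$. By Lemma 1, the terms with $|z_i|\le3\sqrt L$ contribute at most $c\sqrt{dL}$.

For the other terms, let $z'$ agree with $z$ outside coordinate $i$ and have $|z_i'|\le1$. Apply the first claim of Lemma 1 twice: once to $o$, and once at the base point $z'$ to $u_i$ rescaled into $[0,1]$. We obtain
$$|\partial_if(z)|\le\kappa\,\mathbb E_zu_i\le cd(1+|z_i|)\,\mathbb E_{z'}u_i.$$
Averaging $z_i'$ over a standard normal variable conditioned on $[-1,1]$ gives
$$|\partial_if(z)|\le cd(1+|z_i|)\,\mathbb E[u_i\mid z_{-i}].$$
The last factor is independent of $z_i$, and $\sum_iu_i\le cd$. The terms with $|z_i|>3\sqrt L$ therefore contribute at most
$$cd^2\,\mathbb E\big[(1+|z_1|)^2\mathbf 1[|z_1|>3\sqrt L]\big]=o(1).$$

Lemma 8 now gives both upper bounds, because each retained digit is determined by at most two features.

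**Uniform lower bound.** Let $\gamma>0$ be a small constant. In the rest of the proof, $c$ does not depend on $\gamma$. Assumption (A1) implies
$$|2S(t)-1|\ge\min\{|t|,1\}/c.\tag{S9}$$

Let the address consist of the signs of $k=\lfloor\gamma\sqrt d\rfloor$ features. By (S9), Lemma 9 applies to each of them with $B=c$. The total error probability is at most $c\gamma$, and the expected number of reads is at most $c\gamma d+o(d)$.

Stop and output zero if this phase would exceed $d/2$ reads. By Markov's inequality, that has probability at most $c\gamma+o(1)$. Otherwise, output the majority of $\lfloor d/3\rfloor$ reads of the addressed data variable.

The output equals $\operatorname{sign}(y_T)$ with probability at least $1-c\gamma-o(1)$. For small enough $\gamma$, Lemma 2 gives $K_d^{\rm unif}>\delta2^k$.

**Gaussian lower bound.** For a small fixed $c_0>0$, the forms $c_0z_i$ and $c_0(z_i-z_k)$ are admissible reads. Put
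$$M=\lceil d^{1/8}\rceil,\qquad N=\lfloor\gamma^2M\sqrt{d/L}\rfloor.$$
The address block is $z_1,\dots,z_{M+N}$. Define
$$z_*=\max_{i\le M}z_i,\qquad T=\{i\in[N]:z_{M+i}>z_*\}.$$
There is one data variable for each subset of $[N]$.

First locate the maximum. Compare every pair among $z_1,\dots,z_M$ by the majority of $\lceil d^{2/3}\rceil$ reads. By (S9) and Hoeffding's inequality, each comparison fails with probability at most $cd^{-1/3}$. This phase uses $O(d^{11/12})$ reads and fails with probability $O(d^{-1/12})$.

The variable $U=1-\Phi(z_*)$ is the minimum of $M$ independent uniform variables. Hence the event
$$\mathcal G_0=\{\gamma/M\le U\le1/(\gamma M)\}$$
has probability at least $1-2\gamma$. On this event, $1\le z_*\le\sqrt L$. Within distance $c/L$ of $z_*$, the normal density is therefore at most $cz_*U\le c\sqrt L/(\gamma M)$.

Next compare each $z_{M+i}$ with $z_*$ using Lemma 9. Conditionally on $z_1,\dots,z_M$ in $\mathcal G_0$, the lemma applies with $B=c\sqrt L/(\gamma M)$. We have
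$$NB\le c\gamma\sqrt d,\qquad Nd^{1/4}L=o(d).$$
These comparisons thus have total error at most $c\gamma$ and expected cost at most $c\gamma d+o(d)$. Truncate the procedure and read the addressed data variable as in the uniform case. The output is $\operatorname{sign}(y_T)$ with probability at least $1-c\gamma-o(1)$.

Finally, let $k=\gamma N/(2M)$ and $\mathcal G=\mathcal G_0\cap\{|T|\ge k\}$. Given $z_*$, the size $|T|$ is binomial with mean $NU$. On $\mathcal G_0$ this mean is at least $2k$, and $k\to\infty$. Hence $\mathbb P(\mathcal G)\ge1-2\gamma-o(1)$. For every $\tau\subseteq[N]$,
$$\mathbb P(\mathcal G,\,T=\tau)\le(\gamma M)^{-k}=\exp\Big(-(1+o(1))\frac{\gamma^3}{16}\sqrt{dL}\Big).$$
For small enough $\gamma$, Lemma 2 gives $\log K_d^{\rm Gauss}=\Omega(\sqrt{d\log d})$. ∎
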